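\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hit}{\mathrm{hit}}

\title{Polylog-Competitive Stateless Routing Tables\\ in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Haeupler, Patel, Roeyskoe, Stein and Zuzic (STOC 2024) showed that undirected networks have deterministic, stateless, local routing tables with polylog-competitive completion time. Their tables are sampled at random, and they left an efficient deterministic construction open. We give one:
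\begin{quote}
\emph{Given an undirected network with $n$ nodes and $\poly(n)$ edges, and a bound $k\le\poly(n)$, a deterministic polynomial-time algorithm computes stateless local forwarding rules that deliver every batch of at most $k$ packets within a polylogarithmic factor of the optimal time.}
\end{quote}
We use their model, with a common clock and unbounded queues. Unlike their tables, ours do not need packet identifiers. The ratio we prove is $O(\log^{38}n)$, and the exponent is not optimized.

The construction replaces random paths and delays by a load-balancing procedure that memoryless nodes can execute. It runs on a hierarchy of overlapping clusters, each of which routes its traffic internally along short paths.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a synchronous network in which some nodes hold packets addressed to other nodes. An edge carries one packet per step in each direction, and the last packet should arrive as early as possible. A \textbf{routing table} tells each node what to forward. It is fixed before the traffic is known. We study tables of a very restricted kind: a node sees only the clock and the packets it currently holds, remembers nothing, and cannot write on a packet.

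Haeupler, Patel, Roeyskoe, Stein and Zuzic~\cite{HPRSZ} proved that such tables can be both deterministic and $\poly(\log n)$-competitive on every undirected graph. They sample candidate paths and hash functions, and show by a union bound over exponentially many demands that the sample is good with high probability. This gives a Monte Carlo construction, with no efficient test for whether it succeeded. They leave open whether the tables can be constructed efficiently without randomness. We show that they can.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a connected undirected graph $G=(V,E)$ with $n$ nodes and $|E|\le\poly(n)$, and a bound $k\le\poly(n)$, outputs a deterministic stateless routing table with the following property. Every demand $d$ of at most $k$ packets is delivered within $O(\log^{38}n)\cdot\OPT(d)$ steps. The table reads only the source and the destination of a packet.
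\end{theorem}

Here $\OPT(d)$ is the offline optimum, which the table does not know.

\textbf{Comparison with the earlier theorem.} Theorem~\ref{thm:main} strengthens Theorem~1.1 of~\cite{HPRSZ} in two ways. First, the table is computed deterministically in polynomial time. To our knowledge, no such construction was known for general graphs. Second, the packets may be anonymous, whereas~\cite{HPRSZ} assumes that they carry distinct, polynomially bounded identifiers. We do not improve the power of $\log n$. It is left unspecified in~\cite{HPRSZ}, and ours is larger than the one their proof gives.

\textbf{Consequences for distributed computing.} The deterministic supported-CONGEST algorithms of~\cite{HPRSZ} use the routing table as a black box. In that model every node knows $G$. By Theorem~\ref{thm:main}, the nodes can compute a common, always correct table in polynomial time, with no communication and no shared random string.

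\section{Preliminaries}

\textbf{Routing model.} The graph $G$ is connected, has $n\ge2$ nodes and no loops, and may have parallel edges. A \textbf{demand} is a multiset of pairs $(s,t)$. Each pair is a packet that is at $s$ at time $0$. A packet leaves the network as soon as it reaches $t$. In a \textbf{stateless table}, the action of a node is a function of the time and of the packets it holds. In particular, a node does not know on which edge a packet arrived, and it sends no control messages.

The \textbf{congestion} of a collection of paths is the largest number of them that use one edge, and its \textbf{dilation} is the largest number of edges on one of them. We let $\OPT(d)$ be the least congestion plus dilation of paths serving $d$. This is within a constant factor of the best offline completion time~\cite{LMR}. Note that $\OPT(d)\le k+n$.

\textbf{Conventions.} An integer $\ell=O(\log n)$ is fixed in Section~\ref{sec:routing}. All graph sizes, integer weights and durations below are at most $2^{O(\ell)}$. \emph{Efficiently} means in deterministic time $2^{O(\ell)}=\poly(n)$. A \emph{procedure} is a stateless table for a fixed number of steps. We write $x_+=\max(x,0)$, write $a(S)$ for the total weight of a node set, and write $|w|$ for the total of an edge weighting.

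\textbf{Classes, ranks and safety.} A \textbf{class} is a set of source--destination pairs, so any node can recognize its packets. Our procedures specify only \emph{how many} packets of each class a node sends on each edge. Each node assigns a \textbf{rank} to every pair, and within a class it always sends packets of highest rank first. The ranks are arbitrary until Section~\ref{sec:routing}. A \textbf{top set} at $v$ consists of the packets of one class at $v$ whose rank is at least some fixed threshold.

\begin{definition}
A procedure is \textbf{$b$-safe} if, from every initial configuration and for every node $v$ and threshold, the number of packets at $v$ whose rank is at least the threshold is at most $b(v)$ larger at the end than at the start.
\end{definition}

\begin{definition}
Let $K\subseteq V$ and $a:K\to\mathbb Z_{\ge0}$. The pair $(K,a)$ is \textbf{$(C,D)$-linked} if the demand $a(u)a(v)/a(K)$ between all ordered pairs $u,v\in K$ can be routed fractionally inside $G[K]$, with congestion at most $C$, on paths of at most $D$ edges. The zero weighting is linked.
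\end{definition}

This is a polynomial-size linear program, so we can efficiently find the flow or a dual certificate. Given the flow, define the \textbf{canonical walk} between nodes $u,v$ of positive weight as follows. Pick $x$ with probability $a(x)/a(K)$, follow a random flow path from $u$ to $x$, and then follow an independent flow path from $v$ to $x$ backwards. The walk has at most $2D$ edges, and its reverse is a canonical walk from $v$ to $u$. Let $f_u(e)$ be the probability that the first part uses $e$. The walk uses $e$ at most $f_u(e)+f_v(e)$ times in expectation, and
\begin{equation}\label{eq:f}
\textstyle\sum_u a(u)f_u(e)\le C .
\end{equation}

\textbf{Two basic tools.} The next two lemmas are proved in Appendix~\ref{sec:deferred}.

\begin{lemma}[Rounding]\label{lem:round}
Suppose we are given $2^{O(\ell)}$ explicit distributions over vectors in $[0,\beta]^J$, with $J\le2^{O(\ell)}$, whose expectations sum to at most $\kappa$ in every coordinate. We can efficiently pick one vector from the support of each so that the sum is $O(\kappa+\beta\ell)$ in every coordinate.
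\end{lemma}

A \textbf{ghost} is a path labelled by a class. One may think of it as a seat that travels along the path whether or not a packet occupies it.

\begin{lemma}[Shift]\label{lem:shift}
Suppose we are given ghosts for disjoint classes, with total congestion $C'$ and dilation $D'$, and an integer floor $h(v)\ge0$ for each class and node. We can efficiently compute a procedure of $O((C'+D')\ell)$ steps in which packets move only along ghosts of their class, and no node sends a packet that would take it below its floor. If $\mathrm{start}(v)$ ghosts of a class start at $v$ and $\mathrm{end}(v)$ end there, then a top set of size $z$ at $v$ ends with size at most
\[
h(v)+\mathrm{end}(v)+\bigl(z-h(v)-\mathrm{start}(v)\bigr)_+ .
\]
\end{lemma}
Floors in a shift are zero unless stated otherwise.

\section{Technical contribution}

The table of~\cite{HPRSZ} makes the trajectory of a packet a function of its identity. That is why its nodes need no memory, and also why it needs random hash functions. We do not derandomize those functions. In our table the trajectory depends on the other traffic, and only packet \emph{counts} are controlled.

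\subsection{Proof Overview: Local Distribution}

Inside a linked cluster, we sort packets toward their targets by repeated halving. Each halving step spreads a class of packets evenly and then folds it into half the space.

\textbf{Idea: let crossing paths mix.} A node on several paths cannot tell which path a packet is following. It can still split its packets evenly among the outgoing paths. A matching then acts as a doubly stochastic matrix rather than a permutation, and the cut-matching game tolerates this. We store packets only at nodes that the mixing paths avoid, so stored and moving packets are not confused.

\textbf{Idea: parity as memory.} Classes share edges, so an even split takes several steps, and the node must remember that it has begun one. It keeps its packet count odd for exactly that time. A packet that reaches its destination along the way upsets the parity. We charge the resulting error to that delivery.

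\subsection{Proof Overview: The Hierarchy}

We compute edge weights $w_0\ge w_1\ge\cdots$ of geometrically decreasing total. At level $j$, the weights $w_{j+1}$ serve as \emph{lengths} and the weights $w_j$ serve as \emph{storage}. The clusters of level $j$ cover all small balls and are internally linked for $w_j$. A short path can leave such a ball only by crossing much $w_{j+1}$-weight. So the storage of level $j+1$ suffices for the packets that need it.

\subsection{Combination with an Unknown Optimum}

We try increasing guesses for $\OPT(d)$. A guess that is too small leaves packets scattered, and anonymous packets cannot retrace their steps. We therefore never undo an attempt. Safety ensures that the scattered packets fit into the storage of the next guess, in clusters around their sources or destinations. Since each cluster routes internally, every packet that could interfere with its procedure is accounted for in its input.

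\section{Related Work}

\textbf{Deterministic routing.} The closest work is~\cite{HPRSZ}, whose model and question we adopt. It builds on hop-constrained oblivious routing~\cite{GHZ}, since improved in~\cite{TwB}, and on sparse semi-oblivious routing~\cite{ZHR}. We use neither as a subroutine. Meyer auf der Heide and Scheideler~\cite{MS} route permutations deterministically in time $O(R\log_R n)$, where $R$ is the offline time of the \emph{worst} permutation. Our shifts follow their idea of turning a fixed offline schedule into an online protocol. Repeated halving is the principle of Upfal's multibutterfly routing~\cite{Upfal}. Deterministic expander routing in CONGEST~\cite{CS,CHS} uses memory and messages, and has $n^{o(1)}$ overhead.

\textbf{Hierarchies.} Cuts that increase lengths, and hierarchies built from them, are due to Haeupler, R\"acke and Ghaffari~\cite{HRG}; see also~\cite{HHT,HLRS}. The oblivious routing of~\cite{HRG} is $n^{o(1)}$-competitive. We combine their viewpoint with sparse covers~\cite{AP}, region growing~\cite{LR}, and the requirement that boundary weights be linked inside clusters~\cite{Racke,GRST}.

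\textbf{Load balancing.} We use the cut-matching game of Khandekar, Rao and Vazirani~\cite{KRV}. Our forwarding rule is a form of chip-firing~\cite{BLS}. Comparing a discrete process with its linear counterpart is a standard method~\cite{RSW}, as is the pessimistic estimator behind Lemma~\ref{lem:round}~\cite{Raghavan}. The fact that a maximum cut contains half the edges of every cut is folklore.

\section{Deterministic Local Distribution}

Throughout this section, $(K,a)$ is $(C,D)$-linked with $C,D\ge1$. All procedures use only edges of $G[K]$, and only packets located in $K$ are counted. Let $\Lambda=\Theta(C+\ell^6D)$ be a power of two, with a sufficiently large hidden constant.

\subsection{Formal Results}

\begin{theorem}[Distribution]\label{thm:dist}
Suppose we are given disjoint classes, each class $i$ having a target $b_i:K\to\mathbb Z_{\ge0}$, with $\sum_i b_i\le a$. We can efficiently compute an $O(\ell^4)a$-safe procedure of $O(\Lambda\ell^6)$ steps with the following property. If initially each node $v$ holds at most $a(v)$ packets of these classes, and each class $i$ has at most $b_i(K)$ packets, then at the end each $v$ holds at most $32b_i(v)$ packets of class $i$.
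\end{theorem}

We first implement one averaging operation, then a halving step, and then the theorem.

\subsection{Stateless Transfers}

Consider disjoint classes, which we call \textbf{groups}. Each group has a set of nodes called its \textbf{hosts}. A host $v$ has a floor $h(v)$ and $\theta(v)\ge0$ \textbf{shares}. These numbers are written in the table and do not depend on the traffic. The \textbf{active load} $z(v)$ is the number of the group's packets at $v$ in excess of $h(v)$. The \textbf{load vector} $y$ gives each share at $v$ the value $z(v)/\theta(v)$. The group is \textbf{clean} if all its packets are at hosts and $z(v)=0$ whenever $\theta(v)=0$.

A \textbf{wire} is a path from one host (a \emph{sender}) to another (a \emph{receiver}) that has no host of the group in its interior. No host is both a sender and a receiver for the same group. A \textbf{transfer} reassigns one share along each wire, using distinct shares for distinct wires.

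\begin{lemma}[Transfer]\label{lem:transfer}
Let the wires of all groups have dilation at most $8D$ and total congestion at most $\Gamma=O(\ell)$. Let $B\ge1$ be an integer and let $Y\ge B$. We can efficiently compute a procedure of $O(\ell^2Y+\ell^3BD)$ steps, in which hosts send only active load, such that the following hold for each group.
\begin{enumerate}
\item From any configuration, top sets grow only at receivers, by $O(Y+BD)$ per wire.
\item There is an efficiently computable doubly stochastic matrix $T$ that first applies a doubly stochastic matrix to the moving shares and then averages the shares at each host. If the group is clean and $y\le Y$, then it ends clean, and its new load vector satisfies
\[
y'\le Ty+\Delta+\xi\qquad\text{and}\qquad y'\le(1+1/B)Y+\Delta .
\]
Here $\Delta=O(BD)$ is an integer added to every coordinate, and $\xi\ge0$. Moreover, $\|\xi\|_1$ is at most the number of the group's packets delivered during the transfer plus the number of its wires whose sender has positive active load at the start.
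\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Windows.} Fix a group. Form a multigraph $H$ with a private copy of every edge of every wire. Interior nodes are identified as in $G$, but both ends of each wire are replaced by new leaves. The wires route one unit out of each starting leaf and one unit into each ending leaf, with congestion $1$.

Color the nodes of $H$ with two colors. Suppose these supplies cannot be routed on the bichromatic edges with capacity $2$. By max-flow min-cut, there is then a node set such that fewer than half of the edges leaving it are bichromatic. Swapping the colors in this set increases the number of bichromatic edges. After polynomially many swaps we therefore obtain an integral flow on bichromatic edges with capacity $2$. Cancel its cycles and view it as a flow $F$ in $G$. It is acyclic and has value at most $2\Gamma$ on every edge.

Split $F$ into $2\Gamma$ flows with values in $\{0,1\}$. This is possible by flow integrality: if $F\le J$, round $F/J$ to an integral flow, subtract it, and continue with $J-1$. The flows are run one after another, each in its own \emph{window}, with all groups in parallel. The edges used in a window are the group's \emph{arcs}. They have three properties:
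\begin{itemize}
\item an interior node has equally many incoming and outgoing arcs;
\item an arc between interior nodes joins different colors;
\item an edge is an arc of at most $\Gamma$ groups.
\end{itemize}
Over all windows, the arcs at a host correspond one-to-one to its wires, and so to its moving shares. A share is reassigned at the end of the window of its arc.

A window consists of $\lceil Y/2B\rceil$ \emph{periods} followed by a flush. A period has three \emph{turns}: one for senders, one for interior nodes of the first color, and one for those of the second color. Thus a node receives no packet of a group during its own turn for that group. Below, $\alpha$ is the number of outgoing arcs of the node being discussed.

\textbf{Senders.} A turn consists of $2B$ laps. A lap takes $\Gamma$ steps and offers one send on each arc. Number the offered sends of the window in time order. Let $z$ and $\theta\ge\alpha$ be the active load and the number of shares at the start of the window. We want send $i$ to occur exactly when
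\[
z\ge\zeta_i:=\lfloor(i-1)\theta/\alpha\rfloor+1 .
\]
Suppose $i_0$ sends were offered before the current step. The node makes an offered send $i$ if its current active load plus $i_0$ is at least $\zeta_i$. This is the desired test if all earlier sends occurred. If one did not, the test fails from then on, because $\zeta_i-i$ is nondecreasing.

When $z/\theta\le Y$, the sender thus makes the first $\lceil\alpha z/\theta\rceil$ sends. Its load per remaining share does not increase, and its active load becomes zero if no share remains. Each arc carries at most $z/\theta+1$ packets, and carries an odd number in at most one period.

\textbf{Interior nodes.} Put $\tau=2\alpha(B+1)-2$. A turn begins with $\Gamma$ steps that offer one send on each arc. In these steps, a node holding $c$ packets of the group sends as many as it can toward the target count $\min(\tau,2\lfloor c/2\rfloor)$. The target does not change as it does so. We call these sends \emph{strays} and all other sends \emph{regular}.

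Then come $B$ firing attempts. Let $e_1,\dots,e_\alpha$ be the outgoing arcs. An attempt consists of the \emph{shots}
\[
\{e_1\};\qquad\{e_1,e_2\},\ \dots,\ \{e_{\alpha-1},e_\alpha\};\qquad\{e_\alpha\}.
\]
A shot sends one packet on each of its arcs, in a single step. The opening shot is made if the count is at least $2\alpha$. Every later shot is made if the count is odd or at least $2\alpha$, as far as packets are available. An outgoing edge lies in at most $2\Gamma$ shots over all groups. Greedy coloring therefore schedules all opening shots, then all middle shots, and then all closing shots in $O(\Gamma)$ steps.

If an attempt starts with an even count below $2\alpha$, nothing is sent. If it starts with an even count of at least $2\alpha$, then the count is odd from the opening shot until the closing shot. In that case the node \emph{fires}: it sends exactly two packets on every arc.

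\textbf{Flush.} For each arc leaving an interior node $v$, take the wire that owns the corresponding edge of $H$. Start $4B+3$ ghosts at $v$ and let them follow that wire to its receiver. The flush is the shift along these ghosts. Over all windows, a wire gets at most $16D(4B+3)$ ghosts. A window therefore takes $O(\Gamma Y+\Gamma BD\ell)$ steps, which gives the stated duration.

\textbf{Proof of 1.} An arc carries at most $2B+1$ packets per period. If an interior node ends a turn with more than $\tau$ packets in a top set, then it used all $(2B+1)\alpha$ sends, and all on packets of that set. This is at least the number it received since its previous turn. So before the flush, the top set exceeds its initial size by at most $\tau+(2B+1)\alpha\le(4B+3)\alpha$. The flush removes this excess by Lemma~\ref{lem:shift}. Senders receive nothing. A receiver gets, per wire, at most
\begin{equation}\label{eq:rate}
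(2B+1)\lceil Y/2B\rceil+16D(4B+3)\le(1+1/B)Y+O(BD)
\end{equation}
packets.

\textbf{Proof of 2.} By part 1, non-hosts are empty after every window, so the group ends clean. The second inequality follows from~\eqref{eq:rate}.

For the first inequality, consider one window. A \emph{defect} at an interior node is a packet delivered there, or a period in which an arc from a sender brings it an odd number of packets. We claim that each turn ends with an even count of at most $2\alpha-2$. By induction, the turn starts with at most $\tau$ packets plus the at most $\alpha$ strays received since the last turn. The stray steps therefore reach their target, and the $B$ attempts then give the claim.

The number of strays sent in a turn is at most the number received since the last turn, unless a single stray is sent to correct an odd count. An odd count requires a received stray or a defect. So if $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count strays over the window, then $\mathrm{out}(v)-\mathrm{in}(v)$ is at most the number of defects at $v$. Since $\sum_v\mathrm{in}(v)=\sum_v\mathrm{out}(v)$, the sum $\sum_v(\mathrm{in}(v)-\mathrm{out}(v))_+$, with receivers included, is at most the total number of defects.

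All arcs leaving an interior node $v$ carry the same regular traffic. By conservation, it is at most the average regular traffic on the incoming arcs plus $(\mathrm{in}(v)-\mathrm{out}(v))_+/\alpha$. Let $Q$ be the linear map from values on sender arcs to values on receiver arcs obtained by averaging at every interior node. It is nonnegative, preserves sums, and preserves the all-ones vector. So it is doubly stochastic.

By induction in topological order, the traffic on the receiver arcs, strays included, is at most $Qy+1$ plus a nonnegative vector whose sum is at most the number of defects. Now combine the matrices of all windows block-diagonally, add the flush, and average at the hosts. This gives $y'\le Ty+\Delta+\xi$ with the stated bound on $\xi$.
\end{proof}

\subsection{Halving}

A \textbf{slot} is a unit of storage located at a node. Packets \textbf{fit} in a set of slots if no node holds more of the packets than it has slots of the set.

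\begin{lemma}[Halving]\label{lem:halve}
Let $N\ge32$ be a power of two. Suppose each group $g$ has a set $Z_g$ of $N$ slots and a subset $H_g\subset Z_g$ of $N/2$ slots. Suppose also that each node $v$ has at most $128a(v)$ slots, summed over the groups. We can efficiently compute an $O(\ell^3)a$-safe procedure of $O(\Lambda\ell^5)$ steps with the following property. If a group has at most $N/32$ packets and they fit in $Z_g$, then at the end they fit in $H_g$.
\end{lemma}

We use deterministic dimension reduction~\cite{EIO,Sivakumar} in the following form. Given $M\ge2$ rational vectors, one can compute in deterministic polynomial time $M$ vectors of dimension $O(\log M)$ whose squared pairwise distances are between $1/2$ and $1$ times the original ones.

\begin{proof}
Put $\lambda=\min(N,\Lambda)$ and $M=N/\lambda$. Let $\bar f_g$ be the average of $f_u$ over the slots of $Z_g$. By~\eqref{eq:f}, $\sum_gN\bar f_g\le128C$.

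\textbf{Choosing hosts.} Fix a group, and consider the canonical walk between two independent uniform slots. Let $\hit(U)$ be the probability that it meets the node set $U$.

If some node $v$ has $\hit(\{v\})\ge0.01$, take $U=\{v\}$ and call every slot good. Otherwise, add nodes to $U$ one at a time until $0.01\le\hit(U)<0.02$. Call a slot \emph{good} if the walk, conditioned on starting there, meets $U$ with probability at most $1/3$. Less than a $0.06$ fraction of the slots are not good. So with probability at least $0.01-0.06^2$, the walk meets $U$ and has a good end. By symmetry, in both cases,
\[
\Pr[\text{the walk meets $U$ and starts at a good slot}]\ge1/400 .
\]
Condition on this event, stop the walk at its first node in $U$, and erase loops. The result is a random \emph{port}. It consists of an \emph{anchor} (the start), a \emph{leg} (the path), and a \emph{host} (the end). The expectation of $\mathbf 1_{\rm leg}+f_{\rm anchor}$ is at most $1200\bar f_g$. Apply Lemma~\ref{lem:round} to all groups together to choose $M$ ports per group with
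\begin{equation}\label{eq:ports}
\textstyle\sum_{\rm ports}\lambda\,(\mathbf 1_{\rm leg}+f_{\rm anchor})=O(C+\Lambda\ell)=O(\Lambda\ell)
\end{equation}
on every edge. Let $m(v)$ be the number of the group's ports with host $v$.

\textbf{Gathering.} Assign $\lambda$ slots to each port, half of them from $H_g$. Join each slot to the host of its port by a canonical walk to the anchor followed by the leg. By~\eqref{eq:f}, \eqref{eq:ports} and Lemma~\ref{lem:round}, these \emph{gathering paths} can be chosen with total congestion $O(\Lambda\ell)$. The procedure begins with the shift along them. If the packets fit in $Z_g$, they are now at hosts, with at most $\lambda m(v)$ at $v$.

Our next goal is to lower this bound to $\lambda m(v)/2$ when the group has at most $N/32$ packets. If the group has one host, this already holds, and the group waits. Otherwise $M\ge2$, $\lambda=\Lambda$, and $U$ was chosen by the second rule.

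\textbf{Wires.} Take two ports with different hosts. Pick a uniform slot, and pick canonical walks to it from both anchors. The anchors are good, so both walks avoid $U$ with probability at least $1/3$. Condition on this, attach the two legs, and erase loops. The result is a wire of at most $8D$ edges. Its expected load is at most $6\bar f_g$ plus the sum of $\mathbf 1_{\rm leg}+3f_{\rm anchor}$ over the two ports. Hence, given a matching of ports in every such group, \eqref{eq:ports} and Lemma~\ref{lem:round} give wires of total congestion $O(\ell)$.

\textbf{Mixing rounds.} Give each port one share at its host. For $p\in\mathbb R^M$, write $\Var(p)=\frac1{2M}\sum_{i,j}(p_i-p_j)^2$, which is the sum of squared deviations from the mean.

Suppose $p$ is constant on the ports of each host. Sort the ports by $p$, keeping those of a host consecutive, and match the lower half to the upper half. At most one host has ports in both halves. Match as many of its ports as possible to each other; these pairs need no wire. Now no host is both a sender and a receiver. A \emph{round} is a transfer from the lower half to the upper half, followed by a transfer along the reversed wires. Let $T$ be the product of their matrices.

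We claim that $\Var(Tp)\le\Var(p)/2$. Translate $p$ so that the lower half is nonpositive and the upper half is nonnegative. Applying a doubly stochastic matrix to the moving shares keeps them nonpositive and does not increase $\|p\|^2$. After that, each lower share is at the same host as its partner. Averaging two numbers of opposite sign at least halves the sum of their squares, and the remaining operations do not increase the norm. So $\|Tp\|^2\le\|p\|^2/2$. The mean is preserved, and the claim follows.

Let $A$ be the product of the matrices of the rounds chosen so far, starting from the matrix that averages at each host. Let $A_i$ be its rows, and put $\Psi=\frac1{2M}\sum_{i,j}\|A_i-A_j\|^2$. Apply dimension reduction to the rows, and let $p$ be the coordinate of largest variance. Then $p$ is constant on each host, $(p_i-p_j)^2\le\|A_i-A_j\|^2$, and $\Var(p)\ge\Psi/O(\ell)$. Use this $p$ for the next round.

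Every doubly stochastic $T$ and every vector $x$ satisfy
\[
\Var(x)-\Var(Tx)=\tfrac12\textstyle\sum_{i,j}(T^{\top}T)_{ij}(x_i-x_j)^2 .
\]
Summing over the columns of $A$ shows that $\Psi$ drops by at least $\Var(p)-\Var(Tp)\ge\Psi/O(\ell)$. Initially $\Psi\le M$. So after $R=O(\ell^2)$ rounds we have $\Psi\le M^{-2}$, and every entry of $A$ is at most $2/M$. Call these $R$ rounds a \emph{pass}.

\textbf{Repeating the pass.} Let $\bar X_i=(3/4)^iN/32$. We run passes $i=0,1,\dots$ as long as $\bar X_i\ge1$. Let $B=O(\ell^3)$ be the total number of transfers, and use this $B$ in Lemma~\ref{lem:transfer}. Use $Y=\Lambda$ in the first transfer, and replace $Y$ by $(1+1/B)Y+\Delta$ after each one. Since $B\Delta=O(\ell^6D)$, we always have $Y=O(\Lambda)$.

Put $\varphi_0=0$. Pass $i$ uses the floors $h(v)=(\varphi_i+4R)m(v)$, and
\[
\varphi_{i+1}=\varphi_i+4R+2R\Delta+\lceil2\bar X_i/M\rceil .
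\]
Assume the group meets the hypothesis of the lemma. Raising floors only lowers the load vector, so $y\le Y$ holds before every transfer. Let $X_i$ be the total number of packets in excess of $\varphi_im(v)$ at the hosts at the start of pass $i$. We prove $X_i\le\bar X_i$ by induction; it holds for $i=0$.

Suppose $\nu$ packets are delivered during pass $i$. Hosts send only active load, so the number of packets below the level $\varphi_im(v)$ at a host never falls. Hence the total excess over this level stays at most $X_i$, and $X_{i+1}\le X_i-\nu$.

A sender with positive active load contributes more than $4Rm(v)$ to that excess, and it starts at most $m(v)$ wires. So in each transfer, at most $X_i/4R$ wires start at such senders. By Lemma~\ref{lem:transfer}, the load vector after the $2R$ transfers is at most
\[
2X_i/M+2R\Delta+\xi,\qquad\text{where }\|\xi\|_1\le\nu+X_i/2 .
\]
Thus $X_{i+1}\le\nu+X_i/2$. Adding the two bounds gives $X_{i+1}\le\frac34X_i$.

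After the last pass the excess is zero. The last value of $\varphi$ is at most $8N/(32M)+O(B\Delta)\le\Lambda/2$, by the choice of $\Lambda$. So each host holds at most $\lambda m(v)/2$ packets, as we wanted.

\textbf{Finishing.} From an arbitrary initial configuration, a top set has so far grown by at most $\sigma\lambda m(v)$ for some integer $\sigma=O(B)$. In particular, it has not grown at non-hosts. We end with two shifts.
\begin{enumerate}
\item Shift along $\sigma$ reversed copies of every gathering path, with floors $\lambda m(v)/2$.
\item Shift along the reversed gathering paths of the slots in $H_g$, with zero floors.
\end{enumerate}
If the group meets the hypothesis, the first shift moves nothing, and after the second its packets fit in $H_g$. In every case, Lemma~\ref{lem:shift} shows that the total growth of a top set at $v$ is at most $\sigma+1$ times the number of the group's slots at $v$. Summing over the groups gives safety. The transfers and the shifts take $O(B\Lambda\ell^2)=O(\Lambda\ell^5)$ steps.
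\end{proof}

\subsection{The Distribution Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Discard the classes with $b_i(K)=0$; if none remain, do nothing. Take an array of slots whose length is a power of two in $[32a(K),64a(K))$. Place between $a(v)$ and $64a(v)$ of them at each node $v$. Give class $i$ an interval of the array whose length is a power of two in $[16b_i(K),32b_i(K))$. Laid out in order of decreasing length, these intervals are disjoint dyadic blocks.

Process the block lengths $N$ in decreasing order. For each dyadic block $Z$ of length $N$ and each half $H$ of $Z$, form a group from the classes whose intervals lie in $H$, if there are any. Apply Lemma~\ref{lem:halve} to all these groups at once. Each slot belongs to at most two of them.

Under the hypothesis of the theorem, such a group has at most $|H|/16=N/32$ packets. They fit in $Z$ by induction, and so they end up fitting in $H$. After $O(\ell)$ stages, every class fits in its own interval.

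Finally, assign the slots of interval $i$ to nodes, at most $32b_i(v)$ of them to $v$. Join each slot to its assigned node by a canonical walk. By~\eqref{eq:f} and Lemma~\ref{lem:round}, the walks can be chosen with congestion $O(C+\ell)$. Shift along them. The duration and the safety bound follow by summing over the stages.
\end{proof}

\section{A Hierarchy of Linked Clusters}

\subsection{Formal Results}

Fix integers $q\ge2$ and $p^*<\ell$, and integer radii $r_0,\dots,r_{p^*}\in[1,2^\ell]$. Assume
\begin{equation}\label{eq:ell}
2^\ell>2n\qquad\text{and}\qquad2^\ell\ge8|E|\,k\,q^{p^*}.
\end{equation}
Given integer edge weights $w_0,\dots,w_\ell$, define for each \emph{phase} $p\le p^*$
\[
W_j^p(e)=\bigl\lfloor w_j(e)/q^{\,p^*-p}\bigr\rfloor,\qquad W_j^p(v)=\sum_{e\ni v}W_j^p(e).
\]
For $j<\ell$, let $\dist_j^p$ be the metric of $G$ with edge lengths $1+W_{j+1}^p$, and let $\Ball_j^p$ denote its closed balls. For a node set $S$, we write $W_j^p(S)$ for the sum of the node weights. Put $D_p=128\ell^4r_p$ and $C_p=256\ell^4D_p$.

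\begin{theorem}[Hierarchy]\label{thm:hier}
We can efficiently compute weights $w_0\ge\dots\ge w_\ell=0$ with $w_0\ge kq^{p^*}$ and $2|w_0|\le2^{\ell-1}$. For every $p\le p^*$ and $j<\ell$, we also obtain $\ell$ partitions of $V$ into \emph{clusters} such that:
\begin{enumerate}
\item every node $v$ has a \emph{home cluster} $K_j^p(v)\supseteq\Ball_j^p(v,4r_p)$;
\item every cluster has $\dist_j^p$-diameter at most $D_p$;
\item for every cluster $K$, the pair $(K,W_j^p)$ is $(C_p,D_p)$-linked.
\end{enumerate}
\end{theorem}

\subsection{Splitting a Cluster}

In this subsection, $D=128\ell^4r$, $C=256\ell^4D$ and $\rho=32\ell^3r=D/4\ell$. Distances are measured in $G[K]$ and may be infinite.

\begin{lemma}\label{lem:far}
Suppose $a(K)\le2^{\ell-1}$ and $(K,a)$ is not $(C,D)$-linked. We can efficiently find integer weights $x\ge0$ on the edges of $G[K]$, and nonempty sets $S_1,S_2\subseteq K$ at distance more than $\rho$ under the lengths $1+x$, such that
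\[
|x|\le\min(a(S_1),a(S_2))/(16\ell^3).
\]
\end{lemma}

\begin{proof}
Write $A=a(K)$. We first find $x$ and a set of pairs of total demand $\delta>0$, all at distance more than $D$, with $|x|\le\delta/(128\ell^3)$. If some pair with positive demand has no path of at most $D$ edges, take that pair and $x=0$.

Otherwise, duality gives edge weights $\pi\ge0$ with $|\pi|=1$ and $\sum_i\mathrm{dem}_i\,\gamma_i>C$. Here $i$ ranges over the pairs with positive demand, and $\gamma_i$ is the least $\pi$-length of a path of at most $D$ edges for pair $i$. Order the pairs by decreasing $\gamma_i$, and let $\delta_i$ be the total demand of the first $i$ pairs. Every demand is at least $1/A$, so
\[
\textstyle\sum_i\mathrm{dem}_i/\delta_i\le1+2\ln A\le2\ell .
\]
Hence some $i$ has $\delta_i\gamma_i>C/2\ell$. Take $\delta=\delta_i$ and $x=\lfloor D\pi/\gamma_i\rfloor$. Any path for one of the first $i$ pairs has more than $D$ edges or has $\pi$-length at least $\gamma_i$. In both cases its $(1+x)$-length exceeds $D$. Also $|x|\le D/\gamma_i\le2\ell D\delta/C=\delta/(128\ell^3)$.

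It remains to find two sets at distance more than $\rho$, each of weight at least $\delta/8$. Note that $\delta\le A$.

Suppose some ball of radius $D/4$ has weight more than $A/2$. Let $S_1$ be that ball, and let $S_2$ be the complement of the concentric ball of radius $D/2$. Each of our pairs has an end in $S_2$, so $a(S_2)\ge\delta/2$.

Otherwise, grow $S_1$ from the empty set. Let $S^+$ be the set of nodes within distance $\rho$ of $S_1$. While $a(S^+)<A/4$, pick a node $u\notin S^+$ of positive weight. Counting only weight outside $S^+$, there is an $i\in\{0,\dots,\ell-1\}$ such that the ball of radius $(i+1)\rho$ around $u$ weighs at most twice as much as the ball of radius $i\rho$. Add the part of the smaller ball outside $S^+$ to $S_1$. This preserves $a(S^+)\le2a(S_1)$ and increases $a(S^+)$ by at most $A/2$. At the end $a(S_1)\ge A/8$, and $S_2=K\setminus S^+$ has weight at least $A/4$.
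\end{proof}

\begin{lemma}\label{lem:layer}
Let $\mu\ge1$ be node weights with $\mu(K)\le2n$. Let $S_1,S_2\subseteq K$ be nonempty sets at distance more than $\rho$. We can efficiently find a partition $K=K_1\sqcup K_2$ with $S_i\subseteq K_i$, and a set $L\subseteq K$ with
\[
\mu(L)\le\min(\mu(K_1),\mu(K_2))/(2\ell^2),
\]
such that every node of $K\setminus L$ is at distance more than $4r$ from the other part.
\end{lemma}

\begin{proof}
For $0\le i\le4\ell^3$, let $I_i$ be the $\mu$-weight within distance $8ri$ of $S_1$, and let $O_i=\mu(K)-I_i$. Both are at least $1$. Put $\eta=1/(2\ell^2)$. If $I_{i+1}-I_i>\eta\min(I_i,O_{i+1})$ for all $i<4\ell^3$, then $I_i/O_i$ grows by a factor of more than $1+\eta$ each time. Its total growth would exceed $(1+\eta)^{4\ell^3}\ge2^{2\ell}>\mu(K)^2$, which is impossible.

Choose an $i$ for which the inequality fails. Let $L$ consist of the nodes whose distance from $S_1$ is in $(8ri,8ri+8r]$. Let $K_1$ consist of the nodes within distance $8ri+4r$ of $S_1$.
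\end{proof}

\subsection{Constructing the Hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
We maintain $w_j=x_j+\dots+x_\ell$. Here $x_0\equiv kq^{p^*}$, and the other $x_j$ start at zero and only increase. Every partition starts as $\{V\}$. For each $(p,j)$ we keep node weights $\mu\equiv1$, shared by its $\ell$ partitions. Nodes will be \emph{marked} in individual partitions.

While some cluster $K$ of some $(p,j)$ violates condition 2 or 3, do the following.
\begin{enumerate}
\item If $K$ violates condition 2, let $S_1$ and $S_2$ be two single nodes at distance more than $D_p$. Otherwise apply Lemma~\ref{lem:far} with $a=W_j^p$ and $r=r_p$, and add $q^{p^*-p}x$ to $x_{j+1}$. This increases $W_{j+1}^p$ by exactly $x$.
\item Apply Lemma~\ref{lem:layer} with the current lengths $1+W_{j+1}^p$. Replace $K$ by $K_1$ and $K_2$. Mark the nodes of $L$ in this partition and double their $\mu$-weights.
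\end{enumerate}
Each iteration refines a partition, so there are at most $n\ell^3$ iterations. We show that the weight hypotheses of both lemmas hold after every iteration, assuming that they held for all earlier ones.

Charge each split to the part with fewer nodes. Within one partition, a node is charged at most $\log_2n\le\ell$ times. The cost of a split is bounded in terms of the weight of \emph{either} part, and all weights only increase. So in terms of the current weights, the increments of $\mu$ for a fixed $(p,j)$ satisfy
\[
\mu(V)-n\le\ell\cdot\ell\cdot\mu(V)/(2\ell^2).
\]
Hence $\mu(V)\le2n$.

In the same way, sum over at most $\ell$ phases and $\ell$ partitions, and use $q^{p^*-p}W_j^p(V)\le2|w_j|$. This gives
\[
|x_{j+1}|\le\ell^3\cdot2|w_j|/(16\ell^3)=|w_j|/8 .
\]
Let $\omega=\max_j2^j|w_j|$. For $j\ge1$ we get $|w_j|\le\frac18\sum_{i\ge j-1}|w_i|\le2^{-j}\omega/2$. So the maximum is attained at $j=0$, and $|w_0|\le|x_0|+|w_0|/4$. Therefore $|w_j|\le2^{1-j}|x_0|$ for every $j$. By~\eqref{eq:ell}, $W_j^p(V)\le2|w_0|\le2^{\ell-1}$ and $w_\ell=0$.

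Conditions 2 and 3 hold at termination. For condition 1, observe that if $v$ is unmarked in a partition, then its cluster there contains $\Ball_j^p(v,4r_p)$. Increasing lengths only shrinks the ball. A split also preserves the property: shortest paths from $v$ to nodes of the ball stay in $K$, so Lemma~\ref{lem:layer} applies to them. Finally, $\mu(v)\le2n<2^\ell$, so $v$ is marked in fewer than $\ell$ of the partitions for $(p,j)$.
\end{proof}

\section{Local Routing through the Hierarchy}\label{sec:routing}

\subsection{The Routing Algorithm}

Let $q=c_1\ell^9$ and $P=c_2\ell^{19}$, where $c_1\ll c_2$ are sufficiently large absolute integers. Let $\ell$ be the least positive integer with $2^\ell\ge16|E|\,kP(k+n)$. Then $\ell=O(\log n)$. Put $r_p=P^p$, and let $p^*$ be least with $r_{p^*}\ge2(k+n)$. Since $q^{p^*}\le P^{p^*}<2P(k+n)$, Theorem~\ref{thm:hier} applies.

The table runs phases $p=0,\dots,p^*$. Within a phase we omit the index $p$. A packet $(s,t)$ is \textbf{$j$-near} if $\dist_j(s,t)\le2r$, and \textbf{$j$-far} otherwise. The metrics decrease with $j$, so a $j$-near packet is also $(j+1)$-near. Put $K_{-1}(t)=\{t\}$.

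A \textbf{move} at level $j$ assigns to some pairs $(s,t)$ a level-$j$ cluster $K$ and a next set $K'$. It also has a target weight $W\in\{W_j,W_{j+1}\}$. The next sets are all clusters of one level, or all singletons, so each node lies in at most $\ell$ of them. In each cluster $K$ we apply Theorem~\ref{thm:dist} with $a=100\ell^2W_j$. There is one class for each $K'$, and its target is $W$ restricted to $K\cap K'$. The $\ell$ partitions are handled one after another, and the clusters of a partition are handled in parallel. A packet \textbf{takes part} if it is located in its assigned cluster $K$.

Call a move \textbf{admissible} if the following hold:
\begin{itemize}
\item each node $v$ holds at most $100\ell^2W_j(v)$ packets that take part;
\item at most $W(K\cap K')$ packets take part for each $(K,K')$.
\end{itemize}
After an admissible move, each packet that took part is delivered or lies in its set $K\cap K'$. At most $32\ell^2W(v)$ of these packets are at $v$.

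\medskip
\noindent\textbf{One phase.} For $j=0,1,\dots,\ell-1$:
\begin{enumerate}
\item \emph{Descend.} For $i=j,j-1,\dots,0$, apply a level-$i$ move to the $j$-near pairs, with $K=K_i(t)$, $K'=K_{i-1}(t)$ and $W=W_i$.
\item \emph{Ascend} (if $j<\ell-1$). For $u=s$ and then for $u=t$, apply a level-$j$ move to the $j$-far pairs, with $K=K_j(u)$, $K'=K_{j+1}(u')$ and $W=W_{j+1}$. Here $u'=t$ if the pair is $(j+1)$-near, and $u'=u$ otherwise.
\end{enumerate}

The pair $(K,100\ell^2W_j)$ is $(O(\ell^{10}r),O(\ell^4r))$-linked, so $\Lambda=O(\ell^{10}r)$. A level-$j$ move is therefore $O(\ell^7)W_j$-safe and takes $O(\ell^{17}r)$ steps. A phase has $O(\ell^2)$ moves. We pad it to last exactly $\Phi r_p$ steps, where $\Phi=O(\ell^{19})$. The hidden constants do not depend on $c_1$ or $c_2$, so we may assume $P\ge\max(8\Phi,128\ell^4q)$.

The \textbf{$p$-rank} of a packet $(s,t)$ at $v$ is the least $j<\ell$ with $\dist_j^p(v,\{s,t\})\le r_p$, or $\ell$ if there is none. During phase $p<p^*$, nodes use the $(p+1)$-rank. In the last phase the ranks are arbitrary.

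\subsection{Phases That May Fail}

\begin{lemma}\label{lem:inv}
At the start of phase $p$, for every node $v$ and every $0\le i\le\ell$, at most $W_i^p(v)$ packets at $v$ have $p$-rank at least $i$.
\end{lemma}

\begin{proof}
For $p=0$, all ranks are zero and $W_0^0(v)\ge k$. For the induction step, note that
\[
W_i^{p+1}\ge qW_i^p\qquad\text{and}\qquad1+W_i^{p+1}(e)\le q\,(1+W_i^p(e)).
\]
Thus $\dist_j^{p+1}\le q\cdot\dist_j^p$, and the $(p+1)$-rank is at most the $p$-rank. So at the start of phase $p$, at most $W_i^p(v)$ packets at $v$ have $(p+1)$-rank at least $i$.

A level-$j$ move carries a packet only inside a cluster that contains its source or its destination. The $\dist_j^{p+1}$-diameter of that cluster is at most $qD_p\le r_{p+1}$. Wherever the packet arrives, its $(p+1)$-rank is therefore at most $j$. So moves of level $j<i$ do not increase our count.

By safety, a move of level $j\ge i$ increases the count by at most $O(\ell^7)W_j^p(v)\le O(\ell^7)W_i^p(v)$. At the end of the phase, the count is at most $O(\ell^9)W_i^p(v)\le qW_i^p(v)\le W_i^{p+1}(v)$.
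\end{proof}

\subsection{The Phase That Succeeds}

\begin{lemma}\label{lem:good}
If $r_p\ge2\,\OPT(d)$, then all packets are delivered by the end of phase $p$.
\end{lemma}

\begin{proof}
The earlier phases last at most $\Phi r/(P-1)\le r/4$ steps in total. Give each undelivered packet a \emph{witness walk}. It starts at the packet's position at the start of the phase, retraces the packet's actual route back to $s$, and then follows an optimal offline path to $t$. Each witness walk has at most $r$ edges. Together they traverse each edge at most $r$ times.

\textbf{Counting claim.} Fix a level $j$ and a node set $S$. Consider the packets for which some $u\in\{s,t\}$ has $\Ball_j(u,2r)\subseteq S$ while the witness walk is not contained in this ball. There are at most $W_{j+1}(S)$ such packets.

To see this, follow the walk from $u$, in the appropriate direction, until it first leaves the ball. This piece has length more than $2r$ and has at most $r$ edges. So its $W_{j+1}$-weight exceeds $r$. Each of its edges has an end in $S$, so all the pieces together weigh at most $rW_{j+1}(S)$. The claim follows.

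\textbf{Induction.} Call a packet \emph{reached at $j$} if, at the start of iteration $j$, it is in $K_j(t)$, or it is $j$-far and in $K_j(s)$. We prove the following by induction on $j$.
\begin{enumerate}
\item[(i)] All moves of iteration $j$ are admissible.
\item[(ii)] A packet reached at $j$ is delivered during iteration $j$ if it is $j$-near. Otherwise it is delivered or reached at $j+1$.
\item[(iii)] A remaining packet that is not reached at $j$ does not move in iterations $0,\dots,j$, and its $p$-rank exceeds $j$.
\end{enumerate}
For $j=\ell-1$, the metric is the hop metric, so every packet is near.

\emph{Unreached packets.} By (ii) for the earlier iterations, a remaining packet that is not reached at $j$ was not reached earlier. So it has not moved, and it lies in no $K_i(t)$ with $i\le j$. If it is $j$-far, it is also outside $K_j(s)$. Hence it takes part in no move of iteration $j$.

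Suppose it were within $\dist_j$-distance $r$ of $\{s,t\}$. Then it would be within $r$ of $t$, or be $j$-far and within $r$ of $s$, or be $j$-near and within $3r$ of $t$. In each case it would be reached. This proves (iii).

\emph{Loads.} At the start of iteration $j$, each node $v$ holds at most $65\ell^2W_j(v)$ packets. For $j=0$ this is Lemma~\ref{lem:inv}. For $j\ge1$, the packets not reached at $j-1$ contribute at most $W_j(v)$, by (iii) and Lemma~\ref{lem:inv}. All others were placed by the two ascending moves of iteration $j-1$, which contribute at most $64\ell^2W_j(v)$.

\emph{Descent.} The packets that take part are the undelivered $j$-near packets reached at $j$. The load condition holds for the first move by the bound above. For each later move it follows from the output bound of the preceding move.

Consider the count condition at a level $i\ge1$. A packet that takes part was not delivered in iteration $j-1$. So it is $(j-1)$-far, or it was not reached at $j-1$ and began the phase outside $K_{j-1}(t)$. In both cases its witness walk leaves $\Ball_{j-1}(t,2r)$. It therefore leaves the smaller ball $\Ball_{i-1}(t,2r)$, which lies in $K_i(t)\cap K_{i-1}(t)$. The counting claim at level $i-1$ gives the required bound $W_i(K\cap K')$.

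At level $i=0$, the count is at most $k\le W_0(t)$. This last move brings every packet that takes part to its destination.

\emph{Ascent.} The first ascending move adds at most $32\ell^2W_{j+1}(v)$ packets at $v$. So both moves meet the load condition, since $65+32\le100$.

The witness walk of a $j$-far packet leaves $\Ball_j(u,2r)$ for both $u=s$ and $u=t$. This ball lies in $K_j(u)$. It also lies in $\Ball_{j+1}(u',4r)\subseteq K_{j+1}(u')$, because $\dist_{j+1}(u,u')\le2r$. The counting claim gives the count condition, which completes (i).

A $j$-far packet reached at $j$ takes part in at least one ascending move. The last such move delivers it, or leaves it in $K_{j+1}(t)$, or leaves it in $K_{j+1}(s)$ while it is $(j+1)$-far. This completes (ii).

Finally, $W_\ell=0$, so by Lemma~\ref{lem:inv} no packet starts the phase with rank $\ell$. By (iii), every remaining packet is reached at $\ell-1$. By (ii), it is delivered.
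\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\OPT(d)\ge1$. Let $p$ be least with $r_p\ge2\,\OPT(d)$. Then $p\le p^*$ and $r_p<2P\cdot\OPT(d)$. By Lemma~\ref{lem:good}, all packets are delivered within
\[
2\Phi r_p\le4\Phi P\cdot\OPT(d)=O(\log^{38}n)\cdot\OPT(d)
\]
steps.

The table lasts $\poly(n)$ steps in total, and it is computed efficiently by Theorems~\ref{thm:dist} and~\ref{thm:hier}. In each step, a node counts its packets in precomputed classes, applies precomputed threshold and parity tests, and chooses packets by rank. Ties are broken by a fixed order on pairs, and packets with the same pair are interchangeable. So the table is deterministic and stateless, and it uses no identifiers.
\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Choose the vectors $v_i$ independently. The quantity $\sum_{j=1}^J\prod_i(1+v_i(j)/\beta)$ has expectation at most $Je^{\kappa/\beta}$, and its conditional expectations can be computed exactly. Fix the vectors one at a time without increasing the conditional expectation. Since $1+x\ge2^x$ on $[0,1]$, every coordinate of the resulting sum is at most $\kappa\log_2e+\beta\log_2J$.
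\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Give each ghost a uniform delay in $\{1,\dots,C'\}$, after which it crosses one edge per step. Each pair of an edge and a time has expected load at most $1$. Lemma~\ref{lem:round} fixes the delays so that all these loads are $O(\ell)$. Stretching time by this factor gives a schedule of $O((C'+D')\ell)$ steps in which an edge carries at most one ghost per step.

When $o$ ghosts of a class leave $v$, the node sends $\min(o,(c-h(v))_+)$ packets of the class with them, where $c$ is its current count. Let $z$ be the current size of a top set at $v$, and let $g$ be the number of ghosts of the class currently at $v$. We claim that $(z-h(v)-g)_+$ never increases.

Every arriving packet comes with a ghost, so arrivals do not increase it. When $o$ ghosts leave, there are three cases. Either $o$ packets of the top set leave too, or the top set becomes empty, or at most $h(v)$ packets of the class remain. In the first case the quantity is unchanged, and in the other two it is zero. Comparing its initial and final values proves the lemma.
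\end{proof}

\end{document}
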